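# Inexact projected gradient methods with variable metrics can cycle on fine meshes: a logarithmic lower bound for damped BPX projections

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inexact preconditioned projected gradient descent (IPPGD) solves quasilinear elliptic equations by updating the metric with the iterate and replacing each projection by $n$ steps of a multilevel iteration. The convergence theory of Guo and Zou contains a constant whose bound grows under mesh refinement, while their experiments suggest that a fixed $n$ suffices. We show that this mesh dependence cannot be removed. We use their BPX–Richardson projection with any sufficiently small fixed damping, any outer step size in $(0,1)$, and any relaxation parameter in $(0,1]$. For a smooth, nearly linear equation on the unit interval and every sufficiently large $n$, a small constant source gives the method an attracting orbit of period two on a mesh with $O(n)$ levels. For even $n$, this happens on every sufficiently fine mesh. The source depends on $n$ and the mesh, and another such source gives the underlying flow two stable equilibria. For this equation and sources whose mean-zero primitive is bounded by one, the number of inner steps beyond which convergence is guaranteed has exact order $\log(1/h)$.

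## 1. Introduction

Let $f$ be a smooth, strongly convex functional on a Hilbert space $\mathbb V$, let $B$ be a linear constraint operator, and let $G\in\mathbb V$. We consider
$$\min_{\sigma\in\mathbb V}f(\sigma)\quad\text{subject to}\quad B(\sigma-G)=0, \tag{1.1}$$
with minimizer $\sigma^\star$. Projection in a metric $M$ requires the inverse of the Schur complement $S=BM^{-1}B^T$. Guo and Zou [4] replace it by an approximation $\widetilde S^{-1}$, set $\widetilde P=I-M^{-1}B^T\widetilde S^{-1}B$, and study the IPPGD method
$$\sigma_{k+1}=(1-\tau)\sigma_k+\tau\Big[G+\widetilde P_k\big(\sigma_k-\alpha M_k^{-1}\nabla f(\sigma_k)-G\big)\Big]. \tag{1.2}$$
Its inexactness level $\delta$ is defined by
$$(1-\delta)\widetilde S\preccurlyeq S\preccurlyeq\widetilde S. \tag{1.3}$$

When $M$ and $\widetilde S$ are fixed, the method is a contraction for suitable step sizes and every $\delta<1$ [4, Lemma 4.5]. When $M_k=M(\sigma_k)$, the convergence results [4, Theorems 5.5 and 6.3] require, among other things, the smallness of
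$$\delta\,(1+K_S)\,K_\theta\,\|\nabla f(\sigma^\star)\|. \tag{1.4}$$
Here $K_\theta$ measures the sensitivity of the metric to the iterate, and $K_S$ that of the projection error to the metric.

For quasilinear elliptic equations, these constants are estimated in [4, Appendix C], with $\widetilde S^{-1}$ given by $n$ damped Richardson steps preconditioned by BPX [1]. The result is that $K_S=O(n)$, while $K_\theta$ contains a ratio of $L^\infty$ and $L^2$ norms that is bounded only by a negative power of the mesh size $h$. The theory therefore asks for $n\gtrsim\log(1/h)$. Guo and Zou observe that this ratio is harmless in their experiments, and they report mesh-independent convergence with a few inner steps. It is natural to ask whether the logarithm is an artifact of the analysis.

Related results suggest that it might be. The primal-dual method of Chen, Guo and Wei [3] converges with variable preconditioners and needs no condition like (1.4). Haberl, Praetorius, Schimanko and Vohralík [5] prove optimal cost for an adaptive linearization with an inexact algebraic solver. Miraçi, Praetorius and Streitberger [6] cover the Kačanov linearization, whose metric depends on the iterate, and bound the number of inner steps uniformly. These methods carry the unknown of the inner problem from one outer step to the next, whereas (1.2) starts it from zero. We know of no earlier example in which mesh refinement destroys the convergence of (1.2).

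We construct such examples on the unit interval. Fix a sufficiently small Richardson damping $\omega$, and any $\alpha\in(0,1)$ and $\tau\in(0,1]$. We give a smooth coefficient and Dirichlet data, independent of $n$ and $h$, for which the condition number of $f$ is arbitrarily close to one. For every sufficiently large $n$, the following hold.

- On a mesh with at most $5n/\omega$ levels, some constant source $g$ with $|g|\le h^{\omega/4}$ gives (1.2) an attracting orbit of period two. If $n$ is even, the same is true on every mesh with at least $C_\omega n$ levels (Theorem 6.1).
- On the same meshes, another constant source gives the flow associated with (1.2) two stable equilibria (Theorem 5.3).
- On every mesh with at least $5n/\omega$ levels, some piecewise constant source gives an oscillation whose $L^2$ amplitude is independent of $h$ (Corollary 6.2).

Consequently, for this equation and data with $\|G\|_\infty\le1$, the number of inner steps beyond which convergence is guaranteed has exact order $\log(1/h)$ (Theorem 6.4). These are worst-case results, since the source depends on $n$ and $h$. They concern the additive solver analyzed in [4], and make no claim about the W-cycle used in its experiments.

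The proof describes the projection error in the maximum norm. Multigrid convergence in that norm was studied by Reusken [7], and Thomée [8] showed how an $L^2$-stable difference scheme can be unstable in it. We need more than growth of a norm, namely the shape of the error for a smooth source and its response to a change of metric. To obtain these, we combine the viewpoint of subdivision schemes [2] with the classical saddle point method.

Section 2 introduces the model problem, and Section 3 gives preliminaries and an outline of the proof. Section 4 contains the maximum norm estimates. Sections 5 and 6 treat the flow and the iteration, respectively. Two resolvent estimates are proved in the appendices.

## 2. The model problem and inexact projection

### 2.1. Problem set-up

Fix a smooth nonincreasing function $\varrho$ that equals $1$ on $[0,1/2]$ and $0$ on $[1,\infty)$. For $0<\eta\le1/2$, let $\nu=1-\eta\varrho$ and consider
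$$\big(\nu(|u'|)u'\big)'=g\ \text{ in }(0,1),\qquad u(0)=0,\quad u(1)=R. \tag{2.1}$$
The function $\tilde\nu(s)=s\nu(s)$ satisfies $1-\eta\le\tilde\nu'\le1+C_\varrho\eta$, so the equation belongs to the class in [4, Section 7.2]. The flux $\sigma=\nu(|u'|)u'$ satisfies $u'=\sigma/a(\sigma)$, where $a(s)=\nu(\tilde\nu^{-1}(|s|))$. Notice that
$$1-\eta\le a\le1,\qquad a(s)=1-\eta\ \text{ for }|s|\le\tfrac14,\qquad a(s)=1\ \text{ for }|s|\ge1. \tag{2.2}$$

Let $h_l=2^{-l}$ and $h=h_L$. As in [4, Appendix C], fluxes are constant on each cell. Thus $\mathbb V$ is the space of piecewise constants on the uniform mesh of size $h$, with $L^2$ inner product $(\cdot,\cdot)$ and norm $\|\cdot\|$. The multipliers $q$ are continuous, piecewise linear, and zero at both endpoints. The discrete problem is (1.1) with
$$f(\sigma)=\int_0^1\big(\Psi(|\sigma|)-R\sigma\big)\,dx,\qquad \Psi(s)=\int_0^s\tilde\nu^{-1},\qquad \langle B\sigma,q\rangle=(\sigma,q'). \tag{2.3}$$
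Here $G$ consists of the cell averages of the mean-zero primitive of $g$, and the boundary data enter through the lifting $Rx$.

The kernel of $B$ consists of the constants, and $\nabla f(\sigma)=\sigma/a(\sigma)-R$. If $R-\|G\|_\infty\ge1$, then $\sigma^\star=R+G$ and $\nabla f(\sigma^\star)=G$.

### 2.2. The inexact projection operator

Following [4], the metric $M(\sigma)$ is multiplication by $1/a(\sigma)$. For a coefficient $a\in\mathbb V$, the Schur complement $S=BaB^T$ is the usual stiffness matrix. If $I_l$ is the inclusion of the level-$l$ multiplier space, the solver of [4, Appendix C] with equal level weights is
$$\mathcal B=\sum_{l=1}^LI_l\,\mathrm{diag}(I_l^TSI_l)^{-1}I_l^T,\qquad \widetilde S^{-1}=\sum_{j=0}^{n-1}(I-\omega\mathcal BS)^j\omega\mathcal B. \tag{2.4}$$

For an interior node $z\in h_l\mathbb Z$, define
$$\psi_{l,z}=1_{(z,z+h_l)}-1_{(z-h_l,z)},\qquad v_{l,z}=\frac{(v,\psi_{l,z})}{2h_l}.$$
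Let $\bar a_{l,z}$ be the mean of $a$ on the support of $\psi_{l,z}$. The hat function at $(l,z)$ has derivative $-\psi_{l,z}/h_l$, so
$$A_av:=B^T\mathcal BBv=\sum_{l,z}\frac{v_{l,z}}{\bar a_{l,z}}\psi_{l,z}.$$
Put $T_a=I-\omega aA_a$. Since $aB^T(I-\omega\mathcal BS)=T_aaB^T$, summing (2.4) gives $\widetilde P=T_a^n$. With $\beta=1-\alpha$, define
$$\phi_a(\sigma)=G+T_a^n(\beta\sigma+\alpha Ra-G),\qquad \phi(\sigma)=\phi_{a(\sigma)}(\sigma). \tag{2.5}$$
The method (1.2) and its flow are then
$$\sigma_{k+1}=(1-\tau)\sigma_k+\tau\phi(\sigma_k),\qquad \frac{d\sigma}{dt}=\phi(\sigma)-\sigma. \tag{2.6}$$
The exact projection is $P_av=\int(v/a)\big/\int(1/a)$. For $a\equiv1$ we write $A$, $T$, $P$ and $\phi_1$.

## 3. Preliminaries for the analysis

The constants in $c$, $C$ and $O(\cdot)$ are absolute unless a subscript shows a dependence.

### 3.1. Basic properties of the preconditioner

Let $l(z)$ be the first level containing the node $z$. We call the pair $(l,z)$ *new* if $l=l(z)$ and *old* otherwise. For $l'\ge l$, direct integration gives
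$$(\psi_{l,z},\psi_{l',z'})=\begin{cases}2h_{l'},&z'=z,\\-h_{l'},&z'=z\pm h_l,\\0,&\text{otherwise}.\end{cases} \tag{3.1}$$
The new pairs give the Haar basis of the mean-zero subspace $\mathbb V_0$. Hence
$$Av=v+\sum_{(l,z)\text{ old}}v_{l,z}\psi_{l,z},\qquad v\in\mathbb V_0. \tag{3.2}$$
Resolvents of $A$ and $T$ are taken on the complexification of $\mathbb V_0$. The next lemma is the standard BPX estimate with explicit constants.

**Lemma 3.1.** *Let $0<\omega\le1/24$ and $1-\eta\le a\le1$. Then $T_a$ is self-adjoint for the inner product with weight $1/a$ and fixes the constants. Its spectrum on the range of $I-P_a$ lies in $[1-24\omega,1-\omega/2]$. In particular, (1.3) holds with $\delta=(1-\omega/2)^n$, and*
$$\|T_a^k\|\le1+\eta,\qquad \|T_a^k-P_a\|\le2e^{-\omega k/2}. \tag{3.3}$$

*Proof.* Consider a row of the Gram matrix of the normalized functions $\psi_{l,z}$. By (3.1), its entries at level $l'$ have absolute sum at most $2\cdot2^{-|l-l'|/2}$. Summing over $l'$ and using (3.2), we obtain $I-P\preccurlyeq A\preccurlyeq12I$. The claims follow from $A\preccurlyeq A_a\preccurlyeq2A$ and $\|v\|^2\le\|v\|_{1/a}^2\le(1-\eta)^{-1}\|v\|^2$. ∎

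### 3.2. Outline of proof

For a small constant source, $\sigma^\star$ is close to $R$, far inside the range where $a=1$. The fixed point $\bar\sigma$ of the affine map $\phi_1$ is close to $\sigma^\star$ in $L^2$. On a fine mesh, however, it has a large spike on the cell
$$J=(\tfrac12,\tfrac12+h).$$
We write $\chi$ for the indicator of $J$ and $v(J)$ for the value of $v$ there. We choose the source so that the spike brings the flux near zero on $J$ and on no other cell. The coefficient on $J$ then drops, and this changes the next projection enough to push the flux back above $1$.

Three points need proof:

- The spike occurs for a constant source, and its tip is separated from all other values.
- Changing the coefficient on $J$ moves the tip by an amount that does not vanish as $\delta\to0$.
- The resulting two states form an exact periodic orbit.

They are treated in Sections 4, 5 and 6, respectively.

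## 4. Inexactness estimates in the maximum norm

### 4.1. Resolvent estimates

Set $\lambda_0=1/150$. The first lemma excludes exponential growth in $L$ on a half-plane.

**Lemma 4.1.** *Let $\operatorname{Re}\lambda\le\lambda_0$, $F\in\mathbb V_0$ and $v=(A-\lambda)^{-1}F$. Then $|v_{l,z}|\le150\|F\|_\infty$ for all old pairs, and $\|v\|_\infty\le CL\|F\|_\infty$.*

*Proof.* See Appendix A. ∎

The second lemma describes the resolvent for large $\lambda=1/\varepsilon$. Let $G_0$ consist of the cell averages of $x-1/2$, which corresponds to $g=1$, and define
$$w^\varepsilon=(I-\varepsilon A)^{-1}AG_0,\qquad \xi_l=w^\varepsilon_{l,1/2}.$$

**Lemma 4.2.** *There are absolute constants $\varepsilon_0>0$ and $l_0$, and a function $E$ analytic for $|\varepsilon|\le\varepsilon_0$ and real on the real axis, such that*
$$E(\varepsilon)=\varepsilon+O(\varepsilon^2),\qquad E''(0)\ge2\lambda_0.$$
*For $|\varepsilon|\le\varepsilon_0$ and $l_0\le l\le L$,*
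$$ce^{l\operatorname{Re}E(\varepsilon)}\le|\xi_l|\le Ce^{l\operatorname{Re}E(\varepsilon)}, \tag{4.1}$$
$$|w^\varepsilon_{l,z}|\le0.3\,|\xi_l|\quad\text{for all interior nodes }z\ne1/2. \tag{4.2}$$
*These $\xi_l$ are positive for real $\varepsilon$. For $l\le l_0$, $|w^\varepsilon_{l,z}|\le C$.*

*Proof.* See Appendix B, which also shows that $\|AG_0\|_\infty\le1$. ∎

Let $(z_l^-,z_l^+)$ be the level-$l$ cell containing $x$, and set the coefficients at boundary nodes to zero. The identity $w^\varepsilon=AG_0+\varepsilon Aw^\varepsilon$ reads
$$w^\varepsilon(x)=AG_0(x)+\varepsilon\sum_{l=1}^L\big(w^\varepsilon_{l,z_l^-}-w^\varepsilon_{l,z_l^+}\big). \tag{4.3}$$
Therefore
$$\|w^\varepsilon\|_\infty\le C+C|\varepsilon|\sum_{l=1}^Le^{l\operatorname{Re}E(\varepsilon)}. \tag{4.4}$$
From now on, $\omega$ is at most a sufficiently small absolute constant $\omega_0$.

**Lemma 4.3 (Shape of the spike).** *Let $\varepsilon\in[\omega/3,\omega]$, and let $L$ be sufficiently large depending on $\omega$. Then $w^\varepsilon(J)\ge ce^{LE(\varepsilon)}$, and $\hat w^\varepsilon=w^\varepsilon/w^\varepsilon(J)$ satisfies*
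$$\hat w^\varepsilon(J)=1,\qquad \hat w^\varepsilon\le1-c\omega\ \text{ outside }J,\qquad \|\hat w^\varepsilon\|_\infty\le C. \tag{4.5}$$

*Proof.* By (4.2), for $l\ge l_0$ the summand in (4.3) is at least $0.7\xi_l$ if $z_l^-=1/2$, and at most $0.6\xi_l$ otherwise. Summing the geometric series from (4.1) shows that $w^\varepsilon(J)$ and $\|w^\varepsilon\|_\infty$ are both comparable to $\xi_L$. For $x\notin J$, each summand with $l\ge l_0$ is at most the corresponding one for $J$, and the last is smaller by at least $0.1\xi_L$. Thus $w^\varepsilon(J)-w^\varepsilon(x)\ge0.1\varepsilon\xi_L-C$. ∎

### 4.2. Estimates of the projection error

Define
$$s_0=\frac{\lambda_0\omega}{10},\qquad \varepsilon(s)=\frac{\omega}{1+e^s},\qquad \Lambda(s)=E(\varepsilon(s)).$$
On $[-s_0,s_0]$, we have $\Lambda=\frac\omega2(1+O(\omega))$ and $-\Lambda'=\frac\omega4(1+O(\omega))$.

**Lemma 4.4.** *We have $\Lambda''>0$ on $[-s_0,s_0]$. For $|s|\le s_0$ and integers $0\le k\le m$,*
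$$\|T^{m-k}G_0\|_\infty\le C_\omega L\,e^{ms+L\Lambda(s)}e^{\omega k/4}. \tag{4.6}$$
*If also $m=-L\Lambda'(s)$ and $L$ is sufficiently large, then with $r=e^s$,*
$$T^{m-k}G_0=(-1)^mc_m\Big[(-r)^{-k}\hat w^{\varepsilon(s)}+O_\omega\big(L^{-1/2}e^{\omega k/4}\big)\Big] \tag{4.7}$$
*in the maximum norm. Here $c_m\ge c_\omega L^{-1/2}e^{ms+L\Lambda(s)}$ is independent of $k$.*

*Proof.* Put $t=-re^{i\vartheta}$, $\lambda=(1-t)/\omega$ and $\varepsilon=1/\lambda$. By Lemma 3.1 and Cauchy's formula,
$$T^{m-k}G_0=\frac1{2\pi}\int_{-\pi}^{\pi}t^{m-k+1}(t-T)^{-1}G_0\,d\vartheta,\qquad t-T=\omega(A-\lambda).$$
Where $\operatorname{Re}\lambda\le\lambda_0$, Lemma 4.1 gives $\|(t-T)^{-1}G_0\|_\infty\le C_\omega L$. On the remaining arc we use
$$(t-T)^{-1}G_0=\frac{G_0+\varepsilon w^\varepsilon}{t-1}.$$

Write $\varepsilon=x+iy$. The relation $|1-\omega\lambda|=r$ becomes
$$x=\frac\omega2+\varsigma|\varepsilon|^2,\qquad \varsigma=\frac{1-r^2}{2\omega},\qquad |\varsigma|\le\frac{\lambda_0}9.$$
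On the arc, $x>\lambda_0|\varepsilon|^2$, and hence $|\varepsilon|^2\le\omega/\lambda_0$. For small $\omega_0$, Lemma 4.2 applies on this disc, and there $|E'|\le2$ and $\operatorname{Re}E''\ge\lambda_0$.

Subtracting the relation at $\vartheta=0$ gives $x-\varepsilon(s)=\varsigma(x^2-\varepsilon(s)^2+y^2)$, so $|x-\varepsilon(s)|\le\lambda_0y^2/8$. Since $E$ is real on the real axis,
$$\operatorname{Re}E(\varepsilon)\le E(x)-\frac{\lambda_0}2y^2\le\Lambda(s)-\frac{\lambda_0}4y^2\le\Lambda(s)-c_\omega\vartheta^2. \tag{4.8}$$
The last step uses $|y|=\omega r|\sin\vartheta|/|1-t|^2$ and the fact that the arc stays away from $\vartheta=\pm\pi$. As $E(\varepsilon)=\Lambda(s+i\vartheta)$, (4.8) implies $\Lambda''(s)\ge2c_\omega$. Together with (4.4), it also proves (4.6).

For (4.7), fix a small interval $|\vartheta|\le\vartheta_0(\omega)$. By (4.8), the rest of the circle contributes an exponentially small multiple of $r^{m-k}e^{L\Lambda(s)}$, and so does the term containing $G_0$. What remains is
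$$\frac{(-r)^{m-k}}{2\pi}\int_{-\vartheta_0}^{\vartheta_0}e^{im\vartheta+L\Lambda(s+i\vartheta)}\mathcal A(\vartheta)\,d\vartheta,\qquad \mathcal A(\vartheta)=e^{-ik\vartheta}\frac{t\varepsilon}{t-1}e^{-LE(\varepsilon)}w^\varepsilon.$$
By (4.4), the analytic function $e^{-LE(\varepsilon)}w^\varepsilon$ is bounded in the maximum norm near $\varepsilon(s)$, uniformly in $L$. Cauchy's estimate therefore gives $\|\mathcal A(\vartheta)-\mathcal A(0)\|_\infty\le C_\omega(1+k)|\vartheta|$.

The exponent is stationary at $\vartheta=0$ because $m=-L\Lambda'(s)$. Using (4.8), Laplace's method evaluates the last expression as
$$\frac{(-r)^{m-k}e^{L\Lambda(s)}}{\sqrt{2\pi L\Lambda''(s)}}\Big[\mathcal A(0)+O_\omega\big((1+k)L^{-1/2}\big)\Big].$$
By Lemma 4.3, $\mathcal A(0)$ is $\hat w^{\varepsilon(s)}$ multiplied by a number at least $c_\omega$. Finally, $(1+k)r^{-k}\le C_\omega e^{\omega k/4}$. ∎

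### 4.3. Estimates of the equilibrium

The fixed point of $\phi_1$ involves all the powers $T^{jn}G_0$. We now select meshes on which the dominant powers cannot cancel.

The function $\Lambda^*(s)=\Lambda(s)-s\Lambda'(s)$ has derivative $-s\Lambda''(s)$, so it has a strict maximum at $0$. Choose $0<\gamma\le\omega/100$ with $\Lambda^*(\pm s_0)\le\Lambda(0)-3\gamma$, and define the intervals
$$\mathcal I=\{-\Lambda'(s):|s|\le s_0\},\qquad \mathcal I_0=\{-\Lambda'(s):|s|\le s_0,\ \Lambda^*(s)\ge\Lambda(0)-\gamma\}.$$
We call $(n,L)$ *admissible* if $L\mathcal I_0$ contains a multiple of $n$ and all multiples of $n$ in $L\mathcal I$ have the same parity. This implies $n\le\omega L$. Two families of pairs are admissible:

- The pairs with $n$ sufficiently large and $L=L_n:=\lceil n/|\Lambda'(0)|\rceil\le5n/\omega$. Here $n$ is the only multiple of $n$ in $L\mathcal I$.
- The pairs with $n$ even and $L\ge n/|\mathcal I_0|$.

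Below, $o(1)$ refers to $n\to\infty$ with $\omega,\alpha,\tau,\eta,R$ fixed. It is uniform over admissible $L$ and all other indices.

**Lemma 4.5.** *Let $0<\alpha<1$, and let $(n,L)$ be admissible with $n$ sufficiently large. There is a real number $Z$ with $|Z|\ge e^{\omega L/3}$ such that the functions*
$$u_k=\frac\alpha Z\sum_{j\ge1}\beta^{j-1}T^{jn-k}G_0,\qquad 0\le k\le n, \tag{4.9}$$
*satisfy, in the maximum norm,*
$$u_k=\sum_m\pi_m(-r_m)^{-k}\hat w_m+o(1)e^{\omega k/4}. \tag{4.10}$$
*The finitely many weights $\pi_m$ are positive and sum to one, $|\log r_m|\le s_0$, and each $\hat w_m$ satisfies (4.5). If $L=L_n$, then (4.10) also holds for every nonempty partial sum of (4.9).*

*Proof.* Let $Z=\alpha\sum_m\beta^{m/n-1}(-1)^mc_m$, where $m$ runs over the multiples of $n$ in $L\mathcal I$. All terms have the same sign. Let $\pi_m$ be the $m$-th term divided by $Z$. A term with $m\in L\mathcal I_0$ gives, for large $n$,
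$$|Z|\ge\alpha c_\omega L^{-1/2}e^{L(\Lambda(0)-\gamma-|\log\beta|/n)}\ge e^{L(\Lambda(0)-2\gamma)}\ge e^{\omega L/3}.$$
For the terms of (4.9) with $m=jn\in L\mathcal I$, apply (4.7). For $m$ to the right of $L\mathcal I$, apply (4.6) with $s=-s_0$. For $m$ to the left, apply it with $s=s_0$. These two geometric sums are at most $C_\omega Le^{L(\Lambda(0)-3\gamma)}e^{\omega k/4}$, which is $o(|Z|)e^{\omega k/4}$. When $L=L_n$, only the first term is dominant, which proves the last assertion. ∎

## 5. Non-uniqueness at the continuous level

### 5.1. Response to a change of metric

**Assumption 5.1.** With sufficiently small absolute constants $\omega_0$ and $c_0$,
$$0<\omega\le\omega_0,\quad 0<\alpha<1,\quad 0<\tau\le1,\quad 0<\eta\le\min\{c_0\omega,\alpha/8\},\quad R\ge\frac{12}{\tau\eta}.$$

None of these parameters depends on $n$ or $L$. In the rest of this section, Assumption 5.1 holds, $(n,L)$ is admissible, and $n$ is sufficiently large.

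For $\theta\in[R/2,2R]$, take the constant source $g=\theta/Z$, so that $G=\theta G_0/Z$. Lemma 4.5 gives $|g|\le h^{\omega/4}$. Since $T^nu_n=u_0$ and $u_n-\beta u_0=\alpha G_0/Z$, the fixed point of $\phi_1$ is
$$\bar\sigma=R+G-\theta u_0=R-\theta\sum_m\pi_m\hat w_m+o(1), \tag{5.1}$$
and it satisfies $\beta\bar\sigma+\alpha R-G=R-\theta u_n$.

Let $b=1-\eta\chi$ and $D=\phi_b(\bar\sigma)-\phi_1(\bar\sigma)$. Then
$$\phi_1(\bar\sigma+x)=\bar\sigma+\beta T^nx,\qquad \phi_b(\bar\sigma+x)=\bar\sigma+D+\beta T_b^nx. \tag{5.2}$$
We use the Euclidean norm of the cell values, $|v|_2=h^{-1/2}\|v\|$. It satisfies $\|v\|_\infty\le|v|_2$ and $|\chi|_2=1$. By (3.3) and $\|P_b-P\|\le C\sqrt h$,
$$\|T^n-P\|+\|T_b^n-P\|=o(1),\qquad \|Pv\|_\infty\le\sqrt h\,|v|_2. \tag{5.3}$$
Thus both inexact projections are close to $P$ in operator norm. Nevertheless, their difference at $\bar\sigma$ is not small on $J$.

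**Lemma 5.1.** *We have $|D-\theta\eta\chi|_2\le C\omega\theta\eta$.*

*Proof.* From (2.5),
$$D=-\theta(T_b^n-T^n)u_n-\alpha\eta R\,T_b^n\chi.$$
The last term is $o(1)$ in $|\cdot|_2$, by (5.3) and $|P\chi|_2=\sqrt h$. The first term telescopes:
$$(T_b^n-T^n)u_n=\sum_{k=1}^nT_b^{k-1}(T_b-T)u_k,\qquad T_b-T=\eta\chi(I-T)-\omega b(A_b-A).$$

At most two pairs per level contribute to $A_b-A$. For these pairs, $|1/\bar b_{l,z}-1|\le C\eta h/h_l$ and $|\psi_{l,z}|_2=(2h_l/h)^{1/2}$. Summing over the levels gives
$$|(A_b-A)v|_2\le C\eta\|v\|_\infty.$$
Using $Tu_k=u_{k-1}$, (4.10) and (4.5), we obtain in $|\cdot|_2$
$$(T_b-T)u_k=\eta\sum_m\pi_m(-r_m)^{-k}\big[(1+r_m)\chi+e_m\big]+o(1)e^{\omega k/4},$$
where $e_m$ is independent of $k$ and $|e_m|_2\le C\omega$.

On the range of $I-P_b$, Lemma 3.1 gives, for $|\log r|\le s_0$ and large $n$,
$$\sum_{k=1}^n(-r)^{-k}T_b^{k-1}=-(r+T_b)^{-1}\big(I-(-T_b/r)^n\big)=-\frac{I+O(\omega)}{1+r}.$$
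On this range the error terms sum to $o(1)$ by (3.3). Since $|P_b\chi|_2\le2\sqrt h$, it follows that
$$(I-P_b)(T_b^n-T^n)u_n=-\eta\big(\chi+O(\omega)\big).$$

The remaining component is $P_b(u_n-u_0)$. As $u_n-u_0$ has mean zero, this is a constant of size at most $C\eta he^{\omega n/4}$. Its norm $|\cdot|_2$ is at most $C\sqrt h\,e^{\omega n/4}$, which is $o(1)$ because $n\le\omega L$. ∎

The next lemma places the tip of the spike at zero while keeping every other cell in the linear range.

**Lemma 5.2.** *Let $x(\theta)\in\mathbb V$ be continuous in $\theta$, with $\|x(\theta)\|_\infty\le2\theta\eta$. Then $(\bar\sigma+x)(J)=0$ for some $\theta\in[R/2,2R]$. For this $\theta$, we have $\bar\sigma+y>1$ outside $J$ whenever $\|y\|_\infty\le2\theta\eta$.*

*Proof.* By (5.1), $(\bar\sigma+x)(J)=R-\theta(1+O(\eta))+o(1)$, which changes sign on $[R/2,2R]$. At a zero, (4.5) gives, outside $J$,
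$$\bar\sigma+y\ge\theta(c\omega-4\eta)-o(1)\ge\theta\eta\ge6,$$
provided that $c_0$ is small enough. ∎

### 5.2. Multiple equilibria

**Theorem 5.3 (Two stable equilibria).** *Under Assumption 5.1, let $(n,L)$ be admissible with $n$ sufficiently large. There is a constant source with $|g|\le h^{\omega/4}$ for which the flow in (2.6) has two distinct, locally exponentially stable equilibria.*

*Proof.* Let $x=(I-\beta T_b^n)^{-1}D$, so that $\bar\sigma+x$ is the fixed point of $\phi_b$. By (5.3),
$$(I-\beta T_b^n)^{-1}=I+(\beta/\alpha)P+o(1).$$
Hence Lemma 5.1 gives $x=\theta\eta(\chi+O(\omega))$ in the maximum norm.

Choose $\theta$ by Lemma 5.2. Both $\bar\sigma$ and $\bar\sigma+x$ exceed $1$ outside $J$. On $J$, we have $(\bar\sigma+x)(J)=0$ and $\bar\sigma(J)\le-\theta\eta/2\le-3$. By (2.2), $\phi=\phi_1$ near $\bar\sigma$ and $\phi=\phi_b$ near $\bar\sigma+x$. Both affine maps are contractions, since $\beta(1+\eta)<1$. ∎

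## 6. Non-convergence at the discrete level

### 6.1. Periodic orbits

**Theorem 6.1 (Attracting cycles).** *Under Assumption 5.1, there is $n_0$ with the following property. Let $n\ge n_0$, and suppose that either $L=L_n$, or $n$ is even and $L\ge C_\omega n$. Then there is a constant source with $|g|\le h^{\omega/4}$ for which the iteration in (2.6) has a locally attracting orbit $\{\sigma^-,\sigma^+\}$ of period two, with*
$$\sigma^-(J)=0,\qquad \sigma^+(J)\ge2.$$
*If $\tau=1$ and $L=L_n$, the iteration started at the exact discrete solution $\sigma^\star$ converges to this orbit.*

*Proof.* The pair $(n,L)$ is admissible. Put $N_a=(1-\tau)I+\tau\beta T_a^n$, which is a contraction by (3.3). Define
$$x^+=\tau(I-N_bN_1)^{-1}D,\qquad x^-=N_1x^+,\qquad \sigma^\pm=\bar\sigma+x^\pm.$$
By (5.2), a relaxed step with $\phi_1$ maps $\sigma^+$ to $\sigma^-$, and a relaxed step with $\phi_b$ maps $\sigma^-$ to $\sigma^+$. It remains to arrange that $a(\sigma^+)=1$ and $a(\sigma^-)=b$.

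By (5.3),
$$\tau(I-N_bN_1)^{-1}=\frac{I-P}{2-\tau}+\frac{P}{\alpha(2-\tau\alpha)}+o(1).$$
Also, $x^+-x^-=\tau(I-\beta T^n)x^+$ and $\|T^nx^+\|_\infty=o(1)$. Lemma 5.1 therefore gives, in the maximum norm,
$$x^+=\frac{\theta\eta}{2-\tau}\big(\chi+O(\omega)\big),\qquad x^+-x^-=\frac{\tau\theta\eta}{2-\tau}\big(\chi+O(\omega)\big).$$
Apply Lemma 5.2 to $x^-$. Then $\sigma^\pm>1$ outside $J$, $\sigma^-(J)=0$, and $\sigma^+(J)\ge\tau\theta\eta/3\ge2$. By (2.2), the coefficient equals $b$ near $\sigma^-$ and $1$ near $\sigma^+$. The orbit is thus periodic, and it attracts because $N_1$ and $N_b$ are contractions.

Now let $\tau=1$, $L=L_n$ and $\sigma_0=\sigma^\star$. Write $u_k^{(j)}$ for the sum of the first $j$ terms of (4.9), and let $y_j=\phi_1^j(\sigma^\star)$. Then
$$y_j=R+G-\theta u_0^{(j)},\qquad \beta y_j+\alpha R-G=R-\theta u_n^{(j+1)}.$$
Since $x^-=\beta T^nx^+=o(1)$, Lemma 4.5 gives $y_j=\sigma^-+o(1)$ in the maximum norm for $j\ge1$. The proof of Lemma 5.1 applies to these partial sums. It shows that $D_j=\phi_b(y_j)-\phi_1(y_j)$ satisfies the same estimate as $D$.

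Set $z_1=0$. Let $z_{j+1}=D_j+\beta T_b^nz_j$ for odd $j$, and $z_{j+1}=\beta T^nz_j$ for even $j$. By contraction, $|z_j|_2$ is bounded uniformly in $j$ and $n$. By (5.3), in the maximum norm, $z_j=o(1)$ for odd $j$ and $z_j=\theta\eta(\chi+O(\omega))$ for even $j$. Hence $a(y_j+z_j)$ equals $b$ for odd $j$ and $1$ for even $j$.

As $a(\sigma^\star)=1$, induction gives $\sigma_j=y_j+z_j$. The iteration alternates between the two affine contractions forever, so it converges to the orbit. ∎

This oscillation is concentrated near one cell. Repeating it in space makes its $L^2$ amplitude independent of the mesh.

**Corollary 6.2.** *Under Assumption 5.1, let $n\ge n_0$ and $L\ge5n/\omega$. There is a piecewise constant source, with mean-zero primitive bounded by one, for which the iteration has a locally attracting orbit of period two with*
$$\|\sigma^+-\sigma^-\|\ge2^{-3n/\omega}.$$

*Proof.* Extend a function $v$ on the mesh of level $L_n$ evenly and $2$-periodically, and set $\mathcal Ev(x)=v(2^{L-L_n}x)$. This map preserves the $L^2$ and maximum norms.

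The coefficients $(\mathcal Ev)_{l,z}$ vanish for $l\le L-L_n$, because all cell averages at these levels agree. They also vanish at the reflection points. The remaining terms of $A_{\mathcal Ea}\mathcal Ev$ are rescaled or reflected copies of those of $A_av$. Therefore $A_{\mathcal Ea}\mathcal Ev=\mathcal EA_av$, and $\mathcal E$ maps orbits with data $G$ to orbits with data $\mathcal EG$.

Apply this to the orbit of Theorem 6.1, whose amplitude is at least $2^{-L_n/2}$. The new source takes the values $\pm2^{L-L_n}g$, and its mean-zero primitive is bounded by $|g|/2$. The coefficient is again locally constant near both points of the orbit, which gives attraction. ∎

### 6.2. The sharp order of the inner iteration count

The theory in [4] provides an upper bound of order $\log(1/h)$. For the present equation, there is a short direct proof.

**Lemma 6.3.** *Under Assumption 5.1, let $\|G\|_\infty\le1$ and $\delta\le\alpha\sqrt h/24$. Let $\bar\sigma$ be the fixed point of $\phi_1$. For every initial guess,*
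$$\|\sigma_k-\bar\sigma\|\le(1-\tau\alpha/4)^k\|\sigma_0-\bar\sigma\|.$$

*Proof.* With $a=a(\sigma)$, (2.5) gives
$$\phi(\sigma)-\sigma^\star=T_a^n\big[\beta(\sigma-\sigma^\star)+\alpha(a-1)\sigma^\star-\alpha aG\big].$$
Where $a\ne1$, we have $\sigma<1\le\sigma^\star/2$. Hence $|(a-1)\sigma^\star|\le2\eta|\sigma-\sigma^\star|$. Also $P_a(aG)=0$, so Lemma 3.1 gives $\|T_a^n(aG)\|\le\delta\|G\|$. Since $(1+\eta)(\beta+2\alpha\eta)\le1-\alpha/2$,
$$\|\phi(\sigma)-\sigma^\star\|\le(1-\alpha/2)\|\sigma-\sigma^\star\|+\alpha\delta\|G\|. \tag{6.1}$$
The same identity for $\phi_1$ gives $\|\bar\sigma-\sigma^\star\|\le\delta$.

If $\|\sigma-\sigma^\star\|\le\sqrt h$, then $\sigma\ge1$ and $a=1$, so $\|\phi(\sigma)-\bar\sigma\|\le\beta\|\sigma-\bar\sigma\|$. Otherwise $\|\sigma-\bar\sigma\|\ge\sqrt h/2$, and (6.1) gives
$$\|\phi(\sigma)-\bar\sigma\|\le(1-\alpha/2)\|\sigma-\bar\sigma\|+3\delta\le(1-\alpha/4)\|\sigma-\bar\sigma\|.$$
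Relaxation with $\tau$ yields the stated factor. ∎

Let $n^\star(h)$ be the least integer such that the iteration converges for every $n\ge n^\star(h)$, every initial guess, and every source whose mean-zero primitive is bounded by one.

**Theorem 6.4 (Sharp logarithmic threshold).** *Under Assumption 5.1, for all sufficiently small $h=2^{-L}$,*
$$\frac\omega5\log_2\frac1h\ \le\ n^\star(h)\ \le\ \frac2\omega\log_2\frac1h.$$

*Proof.* The lower bound is Corollary 6.2 with $n=\lfloor\omega L/5\rfloor$. Since $\delta\le e^{-\omega n/2}$, Lemma 6.3 applies whenever $\omega n\ge L+2\log(24/\alpha)$, which gives the upper bound. ∎

**Remark 6.1.** In Theorems 5.3 and 6.1, the condition number of $f$ in each metric is $1+O_\varrho(\eta)$. The restriction $\alpha\le L_{f,M}^{-1}$ of [4] holds once $\eta\le1-\alpha$, and $\tau$ may be arbitrarily small. Moreover, $\|\nabla f(\sigma^\star)\|\le h^{\omega/4}$ and $\delta(1+K_S)\to0$. The convergence theorems of [4] would therefore become false if $K_\theta$ were replaced in their smallness conditions by a constant, or even by $Ch^{-\omega/4}$. We do not contradict those theorems as stated.

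**Remark 6.2.** By (6.1), the periodic orbits lie within $2\delta\|G\|$ of $\sigma^\star$ in $L^2$, although their pointwise error is of order $R$. The stopping rule in [4] tests the root mean square of $\sigma_{k+1}-\sigma_k$. On the orbits of Corollary 6.2, it is never met if the tolerance is below $2^{-3n/\omega}$, however fine the mesh is.

**Remark 6.3.** The periodic orbits of Theorem 6.1 also exist on $(0,1)\times(\mathbb R/\mathbb Z)^{d-1}$, $d=2,3$, with Kuhn triangulations and damping $d\omega$. For fluxes $v(x_1)e_1$, all level-$l$ hat functions in a plane $x_1=z$ receive the same coefficient, and their sum is the one-dimensional hat function. Each has Dirichlet energy $2dh_l^{d-2}$. Hence these fluxes form an invariant subspace on which $B^T\mathcal BB=A_a/d$, with $\bar a_{l,z}$ now a weighted mean. Our proofs use only that $\bar a_{l,z}$ is a mean over the support of $\psi_{l,z}$ and that $1-\bar b_{l,z}\le C\eta h/h_l$. Both properties remain true.

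## 7. Conclusion

With BPX projections and sufficiently small damping, a mesh-independent inexactness level does not ensure the convergence of IPPGD with a variable metric. The method can cycle for a smooth, nearly linear equation with a small constant source. For this equation, the logarithmic number of inner steps required by the theory of Guo and Zou has the optimal order. It remains open whether a single fixed source can produce failure for infinitely many $n$, and whether multiplicative multigrid cycles behave in the same way.

## Appendix A. Proof of Lemma 4.1

Let $X$ and $\Phi$ be the maxima of $|v_{l,z}|$ and $|F_{l,z}|$ over the old pairs. We first prove $X\le75\Phi$ when $\operatorname{Re}\lambda\le0$. Put $\mu=1/(1-\lambda)$ and $s=|\mu|\le1$, so that $\operatorname{Re}\mu\ge s^2$.

**Step 1. Equations at one node.** For a node $z$, define
$$x_k=v_{l(z)+k,z}\quad(1\le k\le K:=L-l(z)),\qquad y(z)=\sum_k2^{-k}x_k,\qquad Y=\max_z|y(z)|.$$
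Take the coefficients of $(A-\lambda)v=F$ at the old pairs of $z$. By (3.1) and (3.2),
$$(\mu^{-1}+\Gamma)x=p\mathbf 1+\rho,\qquad \Gamma_{kk'}=\min\{1,2^{k-k'}\},$$
where, with $l=l(z)+k$,
$$p=\tfrac12\sum_\pm v_{l(z),z\pm h_{l(z)}},\qquad \rho_k=F_{l,z}+\tfrac12\sum_\pm y(z\pm h_l).$$
Thus $|p|\le X$ and $|\rho_k|\le Y+\Phi$.

The matrix $\mathcal L=\Gamma^{-1}$ is tridiagonal, with first row $(2,-1)$, interior rows $(-2,3,-1)$, and last row $(-2,2)$. For $K=1$, $\mathcal L=1$. In every case $\mathcal L\mathbf 1=e_1$. With $\mathcal G=(\mu+\mathcal L)^{-1}$, we obtain
$$x=\mu p\,\mathcal Ge_1+(\mu-\mu^2\mathcal G)\rho,\qquad y(z)=\tfrac12(\Gamma x)_1=\tfrac\mu2\big(\mathcal G(p\mathbf 1+\rho)\big)_1. \tag{A.1}$$

**Step 2. A comparison.** Expand $\mathcal G$ in a Neumann series about the diagonal of $\mu+\mathcal L$. Each term is bounded entrywise by the corresponding term for the nonnegative matrix $\bar{\mathcal G}=(s^2+\mathcal L)^{-1}$. Put
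$$\bar u=\bar{\mathcal G}e_1=\mathbf 1-s^2\bar{\mathcal G}\mathbf 1.$$
Since $(s^2+\mathcal L)\mathbf 1\ge(1+s^2)e_1$, we have $\bar u_k\le1/(1+s^2)$, and so $s\bar u_k\le1/2$.

Let $\zeta\in(0,1)$ solve $s^2\zeta=(1-\zeta)(2-\zeta)$. Checking each row shows that $s^2+\mathcal L$ maps the vector with entries $\zeta^k/(2-\zeta)$ to a vector at most $e_1$. Hence $\bar u_1\ge\zeta/(2-\zeta)$, and
$$\Big(\frac{1-\bar u_1}{2s}\Big)^2\le\frac{\zeta(1-\zeta)}{(2-\zeta)^3}\le\frac1{10}<\Big(\frac8{25}\Big)^2.$$
The middle inequality is $1-7t+13t^2+t^3\ge0$ with $t=1-\zeta$. By (A.1), $Y\le\frac8{25}(X+Y+\Phi)$, and therefore
$$Y+\Phi\le\tfrac8{17}X+\tfrac{25}{17}\Phi.$$

**Step 3. Closing the estimate.** Let $d_k\le3$ be the diagonal entries of $\mathcal L$. Separating the first term of the Neumann series bounds the $k$-th absolute row sum of $\mu-\mu^2\mathcal G$ by
$$\frac{sd_k}{s^2+d_k}+1-\bar u_k-\frac{s^2}{s^2+d_k}=\frac{(1+s)d_k}{s^2+d_k}-\bar u_k\le\frac32-\bar u_k.$$
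Using (A.1) and $s-\frac8{17}\le\frac9{17}s$, we conclude that
$$|x_k|\le\Big[\frac{12}{17}+\Big(s-\frac8{17}\Big)\bar u_k\Big]X+\frac{75}{34}\Phi\le\frac{33}{34}X+\frac{75}{34}\Phi.$$
Thus $X\le75\Phi$.

For $\operatorname{Re}\lambda\le\lambda_0$, apply this result to $(A-(\lambda-\lambda_0))v=F+\lambda_0v$. It gives $X\le75\Phi+X/2$, so $X\le150\|F\|_\infty$. Finally, (3.2) gives $|1-\lambda|\,\|v\|_\infty\le\|F\|_\infty+2LX$. ∎

## Appendix B. Proof of Lemma 4.2

Write $w=w^\varepsilon$ and $F=AG_0$. Since $(G_0)_{l,z}=h_l/2$,
$$F=\sum_{l=1}^L\frac{h_l}2\big(1_{(1-h_l,1)}-1_{(0,h_l)}\big),\qquad \|F\|_\infty\le1.$$
The coefficient $F_{l,z}$ is half the sum of the jumps of $F$, weighted by the hat function at $(l,z)$. Hence $|F_{l,z}|\le h_l$ for new pairs. For $l\ge3$,
$$F_{l,1/2}=\tfrac14,\qquad |F_{l,z}|\le\tfrac1{16}\quad(z\ne\tfrac12). \tag{B.1}$$

**Step 1. A subdivision recursion.** Extend all functions evenly about $0$ and $1$. Their coefficients are then defined for all $z\in h_l\mathbb Z$ and are odd about the integers. For an interior node $z$ and $l\ge l(z)$, define sequences indexed by $k\in\mathbb Z$:
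$$X_l(k)=w_{l,z+kh_l},\qquad F_l(k)=F_{l,z+kh_l},\qquad Y_l(k)=\sum_{l'=l}^L2^{l-l'}w_{l',z+kh_l}.$$
In this appendix, sequences carry the norm $\|X\|=\sup_k|X(k)|/\max\{1,|k|\}^{1/2}$.

Let $U$ insert zeros at the odd positions, so that $(UX)(2k)=X(k)$, and let $(U^TX)(k)=X(2k)$. Then
$$\|U\|=1,\qquad \|U^T\|\le\sqrt2,\qquad \|UX\|=2^{-1/2}\|X\|\ \text{ if }X(0)=0. \tag{B.2}$$
Let $\Pi$ retain the odd entries, let $(\Delta X)(k)=X(k)-\frac12(X(k-1)+X(k+1))$, and put $H=\Delta\Pi\Delta$.

For $l>l(z)$, the two-scale relation for hat functions gives $X_l=UX_{l-1}+\Delta\Pi X_l$. The coefficients of $w=F+\varepsilon Aw$ at new pairs give $\Pi X_l=\Pi(F_l+\varepsilon\Delta Y_l)$, by (3.1). Therefore
$$X_l=UX_{l-1}+\varepsilon HY_l+\Delta\Pi F_l,\qquad Y_{l-1}=X_{l-1}+\tfrac12U^TY_l.$$

We eliminate $Y_l$ from the finest level downward by writing $Y_l=K_lX_l+p_l$, with $K_L=I$ and $p_L=0$. This gives
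$$X_l=W_lX_{l-1}+q_l,\qquad W_l=(I-\varepsilon HK_l)^{-1}U, \tag{B.3}$$
where
$$q_l=(I-\varepsilon HK_l)^{-1}(\varepsilon Hp_l+\Delta\Pi F_l),$$
$$K_{l-1}=I+\tfrac12U^TK_lW_l,\qquad p_{l-1}=\tfrac12U^T(K_lq_l+p_l).$$
For small $|\varepsilon|$, (B.2) shows that the map $K_l\mapsto K_{l-1}$ preserves the ball of radius $4$ and contracts it by a factor $3/4$. Its fixed point $K$ is analytic in $\varepsilon$, with $K=2I+O(\varepsilon)$. Put $W=(I-\varepsilon HK)^{-1}U$.

We also have $\|p_{l-1}\|\le\frac34\|p_l\|+Ch_l$. Consequently,
$$W_l=U+O(\varepsilon),\qquad \|W_l-W\|\le C(3/4)^{L-l},\qquad \|p_l\|+\|q_l\|\le Ch_l. \tag{B.4}$$
The operators $W_l$ are the same for every node $z$.

**Step 2. The first levels.** For $z=1/2$, we have $\xi_1=F_{1,1/2}+\varepsilon(\Delta Y_1)(0)$ and $\|Y_1\|\le4|\xi_1|+C$. Thus $\xi_1$ is bounded on a fixed disc of values of $\varepsilon$. By (B.3), so are all coefficients at levels $l\le l_0$, with a bound depending only on $l_0$. Since $w=F$ at $\varepsilon=0$, the Schwarz lemma gives $w_{l,z}=F_{l,z}+O_{l_0}(\varepsilon)$ at these levels.

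We choose $l_0$ large and then $\varepsilon_0$ small. By (B.1), $\operatorname{Re}\xi_{l_0}\ge1/5$ and $|w_{l_0,z}|\le0.26|\xi_{l_0}|$ for interior $z\ne1/2$.

**Step 3. Dominance of the midpoint.** We prove (4.2) and $|\xi_l/\xi_{l-1}-1|\le1/100$ by induction on $l>l_0$. The constants in this step do not depend on $l_0$.

Assume both statements below level $l$. Then $\|X_j\|\le|\xi_j|$ for $l_0\le j<l$, whichever node is used as center. For $l_0<j\le l$,
$$e_j:=h_j/|\xi_{j-1}|\le5h_{l_0}(2/3)^{j-l_0}.$$
The central entry of (B.3) at the midpoint gives $\xi_l/\xi_{l-1}=1+O(|\varepsilon|+e_l)$. This proves the second statement.

Fix $z\ne1/2$ with $l(z)\le l$, and let $l_1=\max\{l_0,l(z)\}$. Let $X_j$ be centered at $z$, and let $\hat X_j$ be the sequence centered at $1/2$, divided by $\xi_j$. For $l_1\le j\le l$, write
$$X_j/\xi_j=t_j\hat X_j+\Xi_j,\qquad \Xi_j(0)=0,$$
so that $t_j=w_{j,z}/\xi_j$.

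If $l_1=l_0$, then $|t_{l_1}|\le0.26$. Otherwise $z$ is new at level $l_1$. Applying (B.3) at an interior neighbor of $z$, and using that $UX$ vanishes at odd positions, gives $|t_{l_1}|\le C(|\varepsilon|+e_{l_1})\le0.26$.

The sequences at $z$ and at $1/2$ obey (B.3) with the same $W_j$. Hence, for $l_1<j\le l$,
$$(t_j-t_{j-1})\hat X_j+\Xi_j=\frac{\xi_{j-1}}{\xi_j}W_j\Xi_{j-1}+O(e_j).$$
Taking the central entry, and then using (B.2) and $\|\hat X_j\|\le2$, yields
$$|t_j-t_{j-1}|\le C\big(|\varepsilon|\,\|\Xi_{j-1}\|+e_j\big),\qquad \|\Xi_j\|\le\tfrac34\|\Xi_{j-1}\|+Ce_j.$$
If $l_1<l$, then $\|\Xi_{l_1}\|\le2$. Summation gives $|t_l|\le0.26+C(|\varepsilon|+h_{l_0})\le0.3$, which closes the induction. For real $\varepsilon$, the ratios $\xi_l/\xi_{l-1}$ are positive, so $\xi_l>0$.

**Step 4. The growth exponent.** By (B.2), the map $\mathcal PX=WX/(WX)(0)$ is a $3/4$-contraction of the set $\{X:X(0)=1,\ \|X\|\le1\}$. Its fixed point $\hat X$ is analytic in $\varepsilon$. It equals $\mathbf e+O(\varepsilon)$, where $\mathbf e$ is the unit sequence at $0$. Since $(H\mathbf e)(0)=1/2$ and $K=2I+O(\varepsilon)$,
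$$\zeta(\varepsilon):=(W\hat X)(0)=1+\varepsilon+O(\varepsilon^2).$$
Set $E=\log\zeta$. By (B.3) and (B.4),
$$\hat X_l=\mathcal P\hat X_{l-1}+O\big(e_l+(3/4)^{L-l}\big).$$
The contraction property gives $\sum_{l\ge l_0}\|\hat X_l-\hat X\|\le C$, uniformly in $L$. Therefore $\sum_{l>l_0}|\xi_l/\xi_{l-1}-\zeta|\le C$, which proves (4.1).

**Step 5. The second derivative.** Let $\varepsilon=1/\lambda$ with $\lambda=\lambda_0+iy$ and $y$ large. Then $w=-\lambda(A-\lambda)^{-1}F$, so Lemma 4.1 bounds $\xi_L$ independently of $L$. By (4.1),
$$0\ge\operatorname{Re}E(\varepsilon)=\frac{\lambda_0-E''(0)/2}{y^2}+O(y^{-3}).$$
Letting $y\to\infty$ gives $E''(0)\ge2\lambda_0$. ∎
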